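# AnchorGrad: Retraining machine learning models at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

After $r$ of $n$ training examples are deleted, one would like to recover the iterates that gradient descent would have produced without them. DeltaGrad (Wu, Dobriban and Davidson, 2020) does this from the cached training path, with a constant-factor saving and error $o(r/n)$ at late iterations. We give a randomized algorithm that uses the same cache and fewer assumptions. With $N$ per-example gradients and effective condition number $\kappa$, its normalized error at every iteration is of order

$$\sqrt{\kappa/N}\,\min\{r/n,\;n/N\}.$$

We prove a matching lower bound for all algorithms with this cache. Runs continued to convergence cost an extra logarithmic factor. We also determine the optimal rate under Lipschitz Hessians, show that randomization is necessary, and treat SGD with any mini-batch size.

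## 1 Introduction

Training sets change after a model has been fitted. Users withdraw their records, outliers are discarded, and cross-validation asks for many leave-out models. Repeating $T$ steps of gradient descent (GD) costs about $nT$ per-example gradients each time.

Wu et al. (2020) proposed caching the original iterates and average gradients. Their DeltaGrad algorithm evaluates a full gradient every $T_0$ steps and uses L-BFGS in between. Their main theorem bounds the distance to the retrained iterate by $o(r/n)$ for large $t$. The explicit bound in their proof is $O((r/n)^2)$ plus a decaying term of initial order $r/n$. For comparison, ignoring the deletion gives error $O(r/n)$.

That theorem assumes strong convexity, a Lipschitz Hessian, and "strong independence" of the stored parameter differences. The last condition is restrictive. If the two minimizers are of order $r/n$ apart, the conclusion itself forces all late differences to be nearly parallel.

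We remove these three assumptions and determine how much accuracy a given amount of computation can buy.

### 1.1 Related work

**Approximating the minimizer.** Guo et al. (2020) and Sekhari et al. (2021) use Newton steps, and Neel et al. (2021) use full gradient steps. Closest to our algorithm is the variance-reduced method of Van Waerebeke et al. (2026), which anchors sampled gradients at the old minimizer. It approximates the new minimizer with normalized error $\widetilde O(\kappa (r/n)/\sqrt N)$. Our path rule is their estimator with a moving anchor. We bound the error along the whole trajectory, with $\sqrt\kappa$ in place of $\kappa$ and a faster rate once $N>n^2/r$.

**Approximating the trajectory.** For $r=1$, Luo, Ren and Barber (2023) obtain error $O(n^{-2})$ at every iteration, using the full Hessian at each step. Proposition 4 improves this order when those Hessians are available. Gunn (2026) predicts the effect of deletions in general models under a stability assumption, using derivative sketches computed during training. Both works use more information than DeltaGrad's cache. We know of no earlier lower bound for reconstructing the trajectory from that cache.

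**Techniques.** Gradient control variates come from SVRG (Johnson and Zhang, 2013). Our snapshot rule is loopless SVRG (Hofmann et al., 2015; Kovalev et al., 2020), here compared with a moving GD iterate. The telescoping of squared step lengths resembles the analysis of SARAH (Nguyen et al., 2017). The distance between the two exact paths is bounded as in Hardt et al. (2016). Lower bounds from randomly signed bumps go back to Bakhvalov (1959); see Heinrich (2013) for differential equations. The exponents $3/2$ and $5/2$ below are familiar from that literature. Our construction must also keep each loss convex, leave the cache unchanged, and capture the dependence on $r$, $n$ and $\kappa$.

**Contributions.**

1. **Algorithm:** AnchorGrad has error $O((r/n)/\sqrt b)$ at every iteration, using $O(b)$ gradients per step, whatever $n$ and $r$ are.
2. **Lower bounds:** We bound the error of all randomized and all deterministic algorithms that use the cache.
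3. **Optimal rates:** The randomized upper and lower bounds match, both with and without Lipschitz Hessians.
4. **SGD:** Our bound covers all mini-batch sizes and vanishes with $r/n$.

## 2 Algorithms

### 2.1 Setup

Let $F_1,\dots,F_n:\mathbb R^p\to\mathbb R$ be the losses, and let $R$ be the set of $r$ deleted indices. Put

$$m=n-r,\qquad \delta=\frac rn,\qquad F=\frac1n\sum_iF_i,\qquad U=\frac1m\sum_{i\notin R}F_i .$$

The original and retrained paths start at $u_0=w_0$ and follow

$$w_{t+1}=w_t-\eta\nabla F(w_t),\qquad u_{t+1}=u_t-\eta\nabla U(u_t),\qquad 0\le t<T.$$

An algorithm receives $R$, the problem constants, and the cache $(w_t,\nabla F(w_t))_{t\le T}$. It returns estimates $v_t$ of $u_t$. Its cost is the expected number of evaluations of individual gradients $\nabla F_i$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### 2.2 Proposed AnchorGrad algorithm

Fix a real number $b\in(0,n]$. At step $t$, draw $M_t\sim\mathrm{Poisson}(b)$ independent pairs $(i_k,j_k)$, uniformly from $R^c\times R$. Starting from $v_0=w_0$, update

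$$v_{t+1}=v_t-\eta\Big(A_t+\frac1b\sum_{k=1}^{M_t}Y_t(i_k,j_k)\Big).\tag{1}$$

The Poisson count allows $b<1$. Every choice of $(A_t,Y_t)$ that we use for GD satisfies

$$A_t+\mathbb E_{i,j}Y_t(i,j)=\nabla U(v_t).\tag{2}$$

**Path rule.** The anchor is the cached iterate:

$$A_t=\frac nm\nabla F(w_t),\qquad Y_t(i,j)=\nabla F_i(v_t)-\nabla F_i(w_t)-\frac rm\nabla F_j(w_t).$$

**Snapshot rule.** The anchor $a_t$ starts at $w_0$. With probability $q=b/n$, independently of everything else, set $a_{t+1}=v_t$ and compute its full gradient. Otherwise set $a_{t+1}=a_t$. Use

$$A_t=\nabla U(a_t),\qquad Y_t(i,j)=\nabla F_i(v_t)-\nabla F_i(a_t).$$

**Algorithm 1 (AnchorGrad).**

1. Run (1) with the path rule.
2. If $bT\ge n$, run (1) separately with the snapshot rule.
3. At each $t$, report the snapshot iterate if it was computed and the second term of the minimum in (3) is smaller than the first. Otherwise report the path iterate.

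### 2.3 Convergence rate for convex objectives

**Assumption 1 (Number of deletions).** $1\le r\le n/2$.

**Assumption 2 (Convexity and smoothness).** Each $F_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. The step size satisfies $\eta\le2/(L+\mu)$ and $\eta L<2$. The run is long enough that $\eta LT\ge1$.

**Assumption 3 (Bounded gradients on the cached path).** $\|\nabla F_i(w_t)\|\le G$ for all $i$ and $t\le T$.

Define

$$S=\min\{\eta T,1/\mu\},\qquad \kappa=LS\ge1,\qquad \theta=\frac{\eta L}{2-\eta L}.$$

The length $GS$ is the unit in which the abstract measures error. For long strongly convex runs, $\kappa=L/\mu$. If $\eta\le1/L$, then $\theta\le\eta L\le1$.

#### 2.3.1 Results

**Theorem 1 (Error at every iteration).** Let Assumptions 1–3 hold, and let $28\theta\le b\le n$. AnchorGrad costs at most $7bT$, and for every $t\le T$,

$$\|v_t-u_t\|_{L^2}\le12\,G\sqrt{\frac\theta b}\;\min\Big\{\frac{Sr}{n},\;\frac{\eta n}{b}e^{-\lambda t}\Big\},\qquad \lambda=\frac18\min\Big\{\eta\mu,\frac bn\Big\}.\tag{3}$$

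To compare with DeltaGrad, fix $\mu>0$, $L$, $G$ and $\eta$.

- Any $b\to\infty$, however slowly, gives error $o(r/n)$ at every iteration. The saving over retraining is of order $n/b$.
- At DeltaGrad's budget $nT/T_0$, with $T_0$ fixed, the error is $O(r/n^{3/2})$ at every iteration.
- At that budget, for every $k$, the error is $O((r/n)^k)$ once $t\ge k\lambda^{-1}\log(n/r)$.

Our guarantee is in mean square, whereas DeltaGrad for GD is deterministic. The usual median argument (Nemirovski and Yudin, 1983) gives a simultaneous high-probability bound. Let $\varepsilon_t$ be the right side of (3), and run $k$ independent copies. By Markov's and Hoeffding's inequalities, a strict majority lie within $2\varepsilon_t$ of $u_t$, except with probability $e^{-k/8}$. Report any copy within $4\varepsilon_t$ of a strict majority. With probability at least $1-Te^{-k/8}$, the error is at most $6\varepsilon_t$ for all $t$.

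### 2.4 Complexity analysis

We next show that these bounds are optimal, and determine what a Lipschitz Hessian adds.

**Assumption 4 (Lipschitz Hessians; used only where stated).** Each $\nabla^2F_i$ is $c_0$-Lipschitz, with $c_0>0$. We put $\beta=c_0GS^2$.

Fix $n,r,T,\eta,\mu,L,G$. Let $\mathcal M(N)$ be the infimum, over algorithms of cost at most $N$, of the worst-case value of $\max_{t\le T}\|v_t-u_t\|_{L^2}$. The worst case is over instances of any dimension satisfying Assumptions 1–3. Define $\mathcal M_H(N)$ by also imposing Assumption 4, and $\mathcal M_H^{\rm det}(N)$ by further restricting to deterministic algorithms. Write

$$\Lambda=GS\min\{r/n,\;n/N\},\qquad \tau=\lfloor S/\eta\rfloor .$$

**Theorem 2 (Lower bounds).** Let $\eta\le1/L$ and $4\le\kappa\le n$, and let $N$ be an integer with $1\le N\le n\tau/32$. Put $\chi=\min\{1,\beta,\beta n/N\}$. For an absolute constant $c>0$,

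$$\mathcal M(N)\ge c\Lambda\min\{1,\sqrt{\kappa/N}\},\qquad \mathcal M_H(N)\ge\frac{c\Lambda\chi}{\sqrt N},\qquad \mathcal M_H^{\rm det}(N)\ge c\Lambda\chi .$$

These bounds already hold for estimating $u_\tau$. They remain true if the cache contains every $F_i(w_t)$ and $\nabla F_i(w_t)$, and each query returns all derivatives of one loss at the queried point.

Thus, within this budget and with the other constants fixed, no deterministic algorithm has error $o(r/n)$ at iteration $\tau$ as $r/n\to0$.

**Theorem 3 (Optimal rates).** In the setting of Theorem 2, suppose that $\eta\mu T\le1$, which always holds when $\mu=0$. Then

$$\mathcal M(N)\asymp GS\,\min\Big\{1,\sqrt{\frac\kappa N}\Big\}\min\Big\{\frac rn,\frac nN\Big\}$$

with absolute constants, and

$$\mathcal M_H(N)\asymp\frac{GS}{\sqrt N}\,\min\Big\{\frac rn,\frac nN\Big\}\min\Big\{1,\frac nN\Big\}$$

with constants depending only on $\kappa$ and $\beta$.

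For fixed $\kappa$ and $\beta$, the rates in units of $GS$ are:

| Budget | Smooth losses | Lipschitz Hessians |
|---|---|---|
| $N\le n$ | $(r/n)N^{-1/2}$ | $(r/n)N^{-1/2}$ |
| $n\le N\le n^2/r$ | $(r/n)N^{-1/2}$ | $rN^{-3/2}$ |
| $N\ge n^2/r$ | $nN^{-3/2}$ | $n^2N^{-5/2}$ |

Longer runs add at most a logarithmic factor to AnchorGrad's cost. Indeed, contraction gives $\|u_t-u_{T'}\|\le(G/\mu)e^{-\eta\mu T'}$ for $t\ge T'$. For target error $\varepsilon$, one may therefore stop after $O(\tau\log(2+GS/\varepsilon))$ steps and repeat the last estimate.

A larger cache permits higher accuracy. Given $\nabla U(w_t)$ and $\nabla^2U(w_t)$, take

$$\begin{aligned}A_t&=\nabla U(w_t)+\nabla^2U(w_t)(v_t-w_t),\\ Y_t(i,j)&=\nabla F_i(v_t)-\nabla F_i(w_t)-\nabla^2F_i(w_t)(v_t-w_t).\end{aligned}$$

Dropping $Y_t$ gives the recursion of Luo et al. (2023). Keeping it gains a factor of order $b^{-1/2}$, at a price of two gradients and one Hessian-vector product per sample.

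**Proposition 4 (Cached Hessians).** Under Assumptions 1–4, if $b\ge64\eta SL^2$, this rule satisfies

$$\max_{t\le T}\|v_t-u_t\|_{L^2}\le4\beta G\sqrt{\eta S/b}\;(r/n)^2 .$$

## 3 Extension to SGD

Let $\mathcal B_t$ be independent uniform subsets of size $B$, with $R$ fixed in advance. The original run is $w_{t+1}=w_t-\eta g_t$, where $g_t$ is the average gradient over $\mathcal B_t$ at $w_t$. The cache contains $w_t$, $g_t$ and $\mathcal B_t$.

Let $U_t$ be the average loss over $\mathcal B_t\setminus R$, with $U_t=0$ if that set is empty. As in Wu et al. (2020), the target is $u_{t+1}=u_t-\eta\nabla U_t(u_t)$. We run (1) with $i$ uniform on $\mathcal B_t\setminus R$ and

$$A_t=\nabla U_t(w_t),\qquad Y_t(i)=\nabla F_i(v_t)-\nabla F_i(w_t),$$

skipping the step if the set is empty. We obtain $A_t$ from $g_t$ and the deleted gradients in the batch. The expected cost per step is at most $2b+B\delta$.

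### 3.1 Convergence rate for convex objectives

**Theorem 5 (SGD bound).** Let Assumptions 1–3 hold almost surely. For any batch size $B\ge1$, any $b\ge4\theta$, and all $t\le T$,

$$\|v_t-u_t\|_{L^2}\le18\,GS\sqrt{\frac\theta b}\left(\frac rn+\sqrt{\frac{\eta}{SB}\cdot\frac rn}\right).$$

With $b$ proportional to $B$, this is $O(\delta/\sqrt B+\sqrt\delta/B)$. The corresponding DeltaGrad bound is $o(\delta+B^{-1/4})$, holds with high probability for large batches, and does not vanish with $\delta$.

## 4 Applications

**Cross-validation and data valuation.** Suppose that $\eta\le1/L$ and $\eta\mu T\le1$. For $0<\alpha\le1$, take $b=144\theta/\alpha^2$, or retrain exactly if this exceeds $n$. Theorem 1 recovers each of the $n$ leave-one-out paths to error $\alpha GS/n$, at total cost $O(n\kappa/\alpha^2)$ and without Hessians. Exact computation costs about $n^2T$.

**Repeated deletions.** If the removed examples remain accessible, each request can be answered from the original cache with the cumulative set $R$. Approximation errors do not carry over between requests, and the cost bound $7bT$ does not grow with $r$.

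## 5 Conclusion

Sampling around the cached path and around occasional snapshots reconstructs retrained GD iterates at the optimal rate for this cache. Our results concern parameter error for convex losses, and do not by themselves certify privacy. Lower bounds for richer caches, for $\kappa>n$, and for small-batch SGD remain open.

## Appendix A: Mathematical details

### A.1 Preliminaries

We use two classical facts (Nesterov, 2004, Section 2.1). If $f$ is convex and $L$-smooth, then

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$

If $f$ is also $\mu$-strongly convex and $\eta\le2/(L+\mu)$, then $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz.

Let $\Phi(x)=x-\eta\nabla U(x)$, and define

$$\begin{aligned}\mathcal E(x,y)&=\|x-y\|^2-\|\Phi(x)-\Phi(y)\|^2,\\ V(x,y)&=\frac{\eta^2}m\sum_{i\notin R}\|\nabla F_i(x)-\nabla F_i(y)\|^2 .\end{aligned}$$

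Note that $\sqrt V$ satisfies the triangle inequality.

**Lemma 6 (Contraction controls variance).** $\mathcal E(x,y)\ge\eta\mu\|x-y\|^2$ and $V(x,y)\le\theta\,\mathcal E(x,y)$.

*Proof.* The first claim follows from $(1-\eta\mu)^2\le1-\eta\mu$. For the second, apply the first classical fact to each $F_i$ and use Jensen's inequality:

$$\mathcal E=2\eta\langle\nabla U(x)-\nabla U(y),x-y\rangle-\eta^2\|\nabla U(x)-\nabla U(y)\|^2\ge\frac{2V}{\eta L}-V=\frac V\theta.\qquad\square$$

Write $d_t=u_t-w_t$ and $e_t=v_t-u_t$.

**Lemma 7 (The two exact paths).** Both paths have steps of length at most $\eta G$. Moreover, $\|d_t\|\le2GS\delta$, $\|d_{t+1}-d_t\|\le4\eta\kappa G\delta$, and

$$\|d_{t+1}\|^2\le\|d_t\|^2-\mathcal E(u_t,w_t)+8\eta SG^2\delta^2.\tag{4}$$

*Proof.* Assumption 3 bounds all steps of $w$ and the first step of $u$. Later steps of $u$ are no longer, since $\Phi$ is nonexpansive.

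Let $f_t=\nabla F(w_t)-\nabla U(w_t)$. This is $\delta$ times the difference between the deleted and retained average gradients, so $\|f_t\|\le2G\delta$. We have

$$d_{t+1}=\Phi(u_t)-\Phi(w_t)+\eta f_t .$$

Summing the contraction gives $\|d_t\|\le2GS\delta$. Next, $\|d_{t+1}-d_t\|\le\eta L\|d_t\|+\eta\|f_t\|\le4\eta\kappa G\delta$. Finally,

$$\|d_t\|^2-\mathcal E(u_t,w_t)=\|d_{t+1}-\eta f_t\|^2\ge\|d_{t+1}\|^2-2\eta\|f_t\|\|d_{t+1}\|,$$

which gives (4). $\square$

Given the past, the normalized Poisson sum in (1) has mean $\mathbb E_{i,j}Y_t$ and total variance $\mathbb E_{i,j}\|Y_t\|^2/b$. Hence every rule satisfying (2) obeys

$$\mathbb E\|e_{t+1}\|^2=\mathbb E\|e_t\|^2-E_t+\frac{\eta^2}b\mathbb E\|Y_t\|^2,\qquad E_t:=\mathbb E\,\mathcal E(v_t,u_t).\tag{5}$$

### A.2 Proof of Theorem 1

**Path rule.** Insert $\nabla F_i(u_t)$ into $Y_t$. Since $r/m\le2\delta$, Lemma 6 gives

$$\eta^2\mathbb E\|Y_t\|^2\le3\theta E_t+3\theta\,\mathcal E(u_t,w_t)+12\eta^2G^2\delta^2 .$$

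Set $W_t=\mathbb E\|e_t\|^2+(6\theta/b)\|d_t\|^2$. Combine (4) and (5), using $b\ge6\theta$ and $\eta\le\eta LS\le2\theta S$:

$$\begin{aligned}W_{t+1}&\le W_t-\frac12E_t-\frac{3\theta}b\mathcal E(u_t,w_t)+\frac{72\eta\theta SG^2\delta^2}b\\&\le\Big(1-\frac{\eta\mu}2\Big)W_t+\frac{72\eta\theta SG^2\delta^2}b .\end{aligned}$$

Now $W_0=0$ and $\eta\sum_{k<T}(1-\eta\mu/2)^k\le2S$. Therefore $W_t\le144\,\theta G^2S^2\delta^2/b$, which is the first bound in (3).

**Snapshot rule.** Let $Z_t=\mathbb EV(a_t,u_t)$ and $D_t=\|u_{t+1}-u_t\|^2$. Then

$$\eta^2\mathbb E\|Y_t\|^2=\mathbb EV(v_t,a_t)\le2\theta E_t+2Z_t .$$

Because $\mathcal E(u_t,u_{t+1})=D_t-D_{t+1}$, Lemma 6 gives

$$V(u_t,u_{t+1})\le\theta(D_t-D_{t+1}),\qquad D_t-D_{t+1}\ge\eta\mu D_t .$$

By Young's inequality and the definition of $a_{t+1}$,

$$\begin{aligned}Z_{t+1}&\le(1+q/2)\big[(1-q)Z_t+q\theta E_t\big]+(1+2/q)V(u_t,u_{t+1})\\&\le(1-q/2)Z_t+\tfrac32q\theta E_t+\frac{3\theta}q(D_t-D_{t+1}).\end{aligned}$$

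This time set

$$W_t=\mathbb E\|e_t\|^2+\frac8{bq}Z_t+\frac{48\theta}{bq^2}D_t .$$

By (5) and $b\ge28\theta$,

$$\begin{aligned}W_{t+1}&\le W_t-\Big(1-\frac{14\theta}b\Big)E_t-\frac2bZ_t-\frac{24\theta}{bq^2}(D_t-D_{t+1})\\&\le\big(1-\min\{\eta\mu/2,\,q/4\}\big)W_t\le e^{-2\lambda}W_t .\end{aligned}$$

Since $W_0\le48\theta\eta^2G^2/(bq^2)$ and $q=b/n$, the second bound in (3) follows.

**Combining the rules.** If $bT<n$, then $(\eta n/b)e^{-\lambda t}\ge\eta Te^{-1/8}\ge S\delta$, so the path rule alone gives (3). That rule costs $3bT$. When the snapshot rule is run, it costs at most $m+T(2b+qm)\le4bT$. $\square$

### A.3 Proof of Theorem 2

We hide at least $2N$ signs in the retained losses. The cache reveals none, each query reveals at most one, and each sign moves $u_\tau$ by a definite amount. Below, $c$ and $C$ denote positive absolute constants, independent of the amplitude $\epsilon$.

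**Normalization.** Replace $F_i(w)$ by $F_i(GSw)/(G^2S)$ and $\eta$ by $\eta/S$. We may then assume

$$G=S=1,\qquad L=\kappa,\qquad \mu\le1,\qquad c_0=\beta,\qquad \eta\le1/\kappa\le1/4 .$$

In particular, $4\le\tau\le T$ and $3/4\le\eta\tau\le1$.

**Blocks of examples.** Fix an integer $1\le J\le\min\{\kappa/4,N\}$. Then $J\le m$. Let $P$ be the largest multiple of $J$ not exceeding $\min\{m,4N\}$, and let $K=\lceil2N/P\rceil$. Since $P\ge\frac12\min\{m,4N\}$,

$$2N\le PK\le6N,\qquad K\le\lceil8N/n\rceil\le\tau/2.\tag{6}$$

Choose $P$ disjoint blocks of $\lfloor m/P\rfloor$ retained examples. Each has weight $\omega=\lfloor m/P\rfloor/m\in[1/(2P),1/P]$ in $U$. Give each block $\alpha$ a label $j(\alpha)\in\{1,\dots,J\}$, using each label $P/J$ times.

**Locations along the path.** Define

$$\bar x_t=\tfrac14\big(1-(1-2\eta)^t\big),\qquad h=\Big\lfloor\frac\tau{2K}\Big\rfloor,\qquad \ell=\frac{\eta h}{32},\qquad \xi_k=\bar x_{\tau-kh}\quad(1\le k\le K).$$

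Then $c/K\le\ell\le1/64$ and $\xi_k\ge(1-e^{-3/4})/4>1/8$. For $t\le\tau$, the increment $\bar x_{t+1}-\bar x_t$ lies in $[\eta/32,\eta/2]$. Consequently:

- The points $\xi_k$ are at least $\ell$ apart.
- The set $\mathcal T_k=\{t<\tau:|\bar x_t-\xi_k|<\ell\}$ has at most $2h$ elements.
- The set $\mathcal T_k'=\{t<\tau:|\bar x_t-\xi_k|\le\ell/8\}$ has at least $h/128$ elements. It contains $\tau-kh-s$ for all integers $0\le s\le h/128$.

**The losses.** Write $w=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^J$, and take $w_0=0$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[-1/3,1/3]$ and equals $1$ on $[-1/4,1/4]$. Put

$$\Psi(s_1,s_2,s_3)=\psi(s_1)\tanh(s_2)\tanh(s_3).$$

Its derivatives through order three are bounded, and

$$\|\nabla\Psi(s)\|\le C\min\{1,|s_2|+|s_3|\}.\tag{7}$$

Give deleted examples the loss $\|w\|^2-x/2+(1-\delta)y/2$, and retained examples the loss $\|w\|^2-x/2-\delta y/2$. For an example in block $\alpha$, with $j=j(\alpha)$, add

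$$\frac J2z_j^2-\epsilon\ell^2\sum_{k=1}^K\sigma_{\alpha k}\,\Psi\Big(\frac{x-\xi_k}\ell,\frac y\ell,\frac{\sqrt Jz_j}\ell\Big).\tag{8}$$

Here $\sigma\in[-1,1]^{PK}$ and $0<\epsilon\le\epsilon_0$, for a small absolute constant $\epsilon_0$. The $K$ bumps in (8) have disjoint supports.

**Checking the assumptions.** Let $Q_j$ be the diagonal matrix with entries $1,1,J$ at coordinates $x,y,z_j$ and zero elsewhere. The Hessian of the bump term in (8) lies between $-C\epsilon Q_j$ and $C\epsilon Q_j$. For small $\epsilon_0$, this gives

$$I\preceq\nabla^2F_i\preceq(2+2J)I\preceq\kappa I .$$

When $J=1$, each Hessian is $(C\epsilon/\ell)$-Lipschitz. Also, $\omega\sum_\alpha Q_{j(\alpha)}=\omega PI$, so

$$\|\nabla^2U-H\|\le C\epsilon,\qquad H:=\operatorname{diag}\big(2,2,(2+\omega P)I_J\big).\tag{9}$$

The terms linear in $y$ cancel in $F$. The term (8) and its gradient vanish when $y=0$ and $z=0$. Thus $w_t=(\bar x_t,0,0)$ for all $t$. Every $F_i(w_t)$ and $\nabla F_i(w_t)$ is independent of $\sigma$, and $\|\nabla F_i(w_t)\|\le1$.

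Write $u_t=(x_t,y_t,z_t)$ and $\gamma=\min\{1,\delta/\ell\}$, so that $\ell\gamma=\min\{\ell,\delta\}$.

**Lemma 8 (Location of the retrained path).** For every $\sigma$ and $t\le\tau$,

$$\max\big\{|x_t-\bar x_t|,\ |y_t-\delta\bar x_t|,\ \sqrt J\|z_t\|_\infty\big\}\le\ell\gamma/20 .$$

*Proof.* Without the bumps, the path is $(\bar x_t,\delta\bar x_t,0)$. Suppose that the claim holds before time $t$. At those times $|y|+\sqrt J|z_j|\le\delta$, so (7) bounds $\|\nabla\Psi\|$ by $C\gamma$.

Each block has at most one active bump. The bumps therefore contribute at most $C\epsilon\ell\gamma$ to each of $|\partial_xU|$ and $|\partial_yU|$. Their contribution to $|\partial_{z_j}U|$ is at most

$$(\omega P/J)\,C\epsilon\ell\gamma\sqrt J\le C\epsilon\ell\gamma/\sqrt J .$$

The matrix $I-\eta H$ is diagonal with entries in $[0,1]$. Summing the contributions coordinatewise bounds the maximum at time $t$ by $\eta t\,C\epsilon\ell\gamma$. This is at most $\ell\gamma/20$ for small $\epsilon_0$. $\square$

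**Lemma 9 (Every sign matters).** For all $\sigma\in[-1,1]^{PK}$ and all $\alpha,k$,

$$\frac{\partial z_{\tau,j(\alpha)}}{\partial\sigma_{\alpha k}}\ge\rho:=\frac{c\,\epsilon\sqrt J\,\Lambda}{N}.$$

*Proof.* Let $j=j(\alpha)$. Let $\zeta_t$ have entries $\partial_1\Psi$, $\partial_2\Psi$, $\sqrt J\partial_3\Psi$ at coordinates $x,y,z_j$ and zero elsewhere. The derivatives are evaluated at the argument of the $k$th bump at $u_t$. Differentiating the GD recursion gives

$$\frac{\partial u_\tau}{\partial\sigma_{\alpha k}}=\eta\epsilon\ell\omega\sum_{t<\tau}\Pi_t\zeta_t,\qquad \Pi_t=(I-\eta\nabla^2U(u_{\tau-1}))\cdots(I-\eta\nabla^2U(u_{t+1})),$$

where an empty product is $I$.

By Lemma 8 and (7), $\|\zeta_t\|\le C\sqrt J\gamma$, and $\zeta_t=0$ unless $t\in\mathcal T_k$. For $t\in\mathcal T_k$ we have $\bar x_t>1/10$, so $y_t\ge\delta/20$ and $\partial_3\Psi\ge0$. For $t\in\mathcal T_k'$ we also have $|x_t-\xi_k|\le\ell/4$ and $\sqrt J|z_{t,j}|\le\ell$, so $\partial_3\Psi\ge c\gamma$.

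All factors of $\Pi_t$ have norm at most one. Telescoping the product and using (9) gives

$$\|\Pi_t-(I-\eta H)^{\tau-1-t}\|\le C\epsilon .$$

The matrix $(I-\eta H)^{\tau-1-t}$ is diagonal, with entries at least $(1-3\eta)^{1/\eta}\ge4^{-4}$. The bounds on $|\mathcal T_k|$ and $|\mathcal T_k'|$ now yield

$$\frac{\partial z_{\tau,j}}{\partial\sigma_{\alpha k}}\ge\eta\epsilon\ell\omega\sqrt J\gamma\,h\,(c-C\epsilon).$$

Take $\epsilon_0$ small enough that the last factor is at least $c/2$. By (6), $\eta h\omega\ge c/(PK)\ge c/(6N)$ and $\ell\gamma\ge c\min\{\delta,n/N\}=c\Lambda$. The claim follows. $\square$

**Randomized algorithms.** Draw $\sigma$ uniformly from $\{-1,1\}^{PK}$. For a query to an example in block $\alpha$, reveal $\sigma_{\alpha k}$ for a center $\xi_k$ nearest to the query's $x$-coordinate. This determines that loss in a neighborhood of the query, and hence all its derivatives there. Other losses do not depend on $\sigma$.

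Let $\mathcal H$ consist of the algorithm's random seed and the revealed signs. Given $\mathcal H$, the output is fixed and the unrevealed signs are independent and uniform. Bessel's inequality gives

$$\mathbb E\big[\|u_\tau-v_\tau\|^2\mid\mathcal H\big]\ge\sum_{(\alpha,k)\text{ unrevealed}}\big\|\mathbb E[\sigma_{\alpha k}u_\tau\mid\mathcal H]\big\|^2 .$$

By Lemma 9, changing $\sigma_{\alpha k}$ from $-1$ to $1$ increases $z_{\tau,j(\alpha)}$ by at least $2\rho$, whatever the other signs are. Each summand is therefore at least $\rho^2$. In expectation, at least $PK-N\ge N$ signs are unrevealed. So for some $\sigma$,

$$\|v_\tau-u_\tau\|_{L^2}\ge\rho\sqrt N=c\,\epsilon\Lambda\sqrt{J/N}.$$

For $\mathcal M$, take $J=\min\{\lfloor\kappa/4\rfloor,N\}$ and $\epsilon=\epsilon_0$. For $\mathcal M_H$, take $J=1$ and $\epsilon=\min\{\epsilon_0,\beta\ell/C\}\ge c\chi$, which ensures Assumption 4.

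**Deterministic algorithms.** Use the latter choice of $J$ and $\epsilon$, and run the algorithm with all signs equal to $-1$. Changing the unrevealed signs to $1$ leaves its output unchanged and increases $z_{\tau,1}$ by at least $2\rho N$. On one of the two instances, the error is at least $\rho N\ge c\Lambda\chi$. $\square$

### A.4 Proofs of Theorem 3 and Proposition 4

For any rule, let $Y_t^\circ$ be $Y_t$ with each $v_s$ replaced by $u_s$.

**Lemma 10 (Residuals on the exact path).** Suppose that (2) holds and that, for all $t$,

$$\|Y_t^\circ\|\le\nu,\qquad \|Y_t-Y_t^\circ\|_{L^2}\le4L\max_{s\le t}\|e_s\|_{L^2}.$$

If $b\ge64\eta SL^2$, then $\max_t\|e_t\|_{L^2}\le2\nu\sqrt{\eta S/b}$.

*Proof.* Let $X=\max_{t\le T}\|e_t\|_{L^2}$, which is finite by induction in (5). Sum (5), using $E_t\ge\eta\mu\,\mathbb E\|e_t\|^2$. This gives

$$X\le\sqrt{\eta S/b}\,(\nu+4LX)\le\nu\sqrt{\eta S/b}+X/2.\qquad\square$$

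**Proof of Proposition 4.** Here $Y_t$ is $2L$-Lipschitz in $v_t$, and $\|Y_t^\circ\|\le c_0\|d_t\|^2/2\le2\beta G\delta^2$. Apply Lemma 10. $\square$

**Proof of Theorem 3.** The lower bounds follow from Theorem 2. For the upper bounds, note that $S=\eta T$, $\tau=T$ and $\theta T\le\kappa$.

If $N\ge196\kappa$, Theorem 1 with $b=N/(7T)$ gives error at most $C\Lambda\sqrt{\kappa/N}$. If $N<196\kappa$, return $w_t$. The error is at most $2GS\delta$, while $n/N\ge1/196$ and $\sqrt{\kappa/N}\ge1/14$. This proves the first rate.

If $N<\max\{8n,768\kappa^2\}$, then $n/N\ge1/(768\kappa)$, and the first rate implies the second upper bound. Otherwise set

$$b=\frac N{12T}\ge64\eta SL^2,\qquad h=\Big\lceil\frac{4nT}N\Big\rceil\le\frac{5nT}N .$$

Extend the paths backward by $v_{-k}=u_{-k}=w_0+k\eta\nabla U(w_0)$ for $1\le k\le h$. Compute $\nabla U(v_s)$ at $s=-h,0,h,2h,\dots$ with $s<T$. This costs at most $n(T/h+2)\le N/2$.

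Each of the next two rules uses at most six gradients per sample, so each has total cost at most $N$. Both satisfy (2), and both satisfy the second condition of Lemma 10 by smoothness. Write $s=h\lfloor t/h\rfloor$.

*Differenced path rule.* Let $Y_t^{\rm path}$ be the expression from the path rule, evaluated at the present iterates. Take

$$A_t=\nabla U(v_s)+\frac nm\big(\nabla F(w_t)-\nabla F(w_s)\big),\qquad Y_t(i,j)=Y_t^{\rm path}(i,j)-Y_s^{\rm path}(i,j).$$

With $H_t=\int_0^1\nabla^2F_i(w_t+a\,d_t)\,da$, we have

$$Y_t^\circ=(H_t-H_s)d_t+H_s(d_t-d_s)-\frac rm\big(\nabla F_j(w_t)-\nabla F_j(w_s)\big).$$

Lemma 7 gives $\|H_t-H_s\|\le c_0\eta hG$, and then

$$\|Y_t^\circ\|\le(2\beta+4\kappa^2+2\kappa)\,G\delta\,h/T.\tag{10}$$

*Extrapolated snapshot rule.* With $\varphi=(t-s)/h\in[0,1)$, take

$$\begin{aligned}A_t&=(1+\varphi)\nabla U(v_s)-\varphi\nabla U(v_{s-h}),\\ Y_t(i,j)&=\nabla F_i(v_t)-(1+\varphi)\nabla F_i(v_s)+\varphi\nabla F_i(v_{s-h}).\end{aligned}$$

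The extended sequence $u_k$ has first differences of norm at most $\eta G$ and second differences of norm at most $\eta^2LG$. Write each increment of $\nabla F_i(u_k)$ as an integrated Hessian times $u_{k+1}-u_k$. Consecutive integrated Hessians differ by at most $c_0\eta G$. The second differences of $\nabla F_i(u_k)$ are therefore bounded by

$$c_0\eta^2G^2+\eta^2L^2G=(\beta+\kappa^2)G/T^2 .$$

For $t>s$, the vector $Y_t^\circ$ is $t-s$ times the difference between the average increments of $\nabla F_i(u_k)$ on $[s,t)$ and on $[s-h,s)$. For $t=s$ it is zero. Hence

$$\|Y_t^\circ\|\le2(\beta+\kappa^2)\,G\,(h/T)^2.\tag{11}$$

Use the rule with the smaller of the bounds (10) and (11). Since $h/T\le5n/N$ and $\eta S/b=12S^2/N$, Lemma 10 bounds the error by

$$C(\beta+\kappa^2)\,\frac{\Lambda}{\sqrt N}\cdot\frac nN.\qquad\square$$

### A.5 Proof of Theorem 5

Define $\Phi_t$, $\mathcal E_t$ and $V_t$ from the retained batch as in Section A.1. If that batch is empty, $\Phi_t$ is the identity and $\mathcal E_t=V_t=0$. In all cases $V_t\le\theta\mathcal E_t$.

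Let $\pi_t=|\mathcal B_t\cap R|/B$. It is independent of the past, and

$$\mathbb E\pi_t=\delta,\qquad \mathbb E\pi_t^2\le\delta^2+\delta/B,\qquad \Pr(\pi_t=1)\le\delta\le\tfrac12 .$$

For fixed $x,y$, averaging over the batch therefore gives

$$\mathbb E\|\Phi_t(x)-\Phi_t(y)\|\le(1-\eta\mu/2)\|x-y\|,\qquad \mathbb E\,\mathcal E_t(x,y)\ge\tfrac12\eta\mu\|x-y\|^2.\tag{12}$$

As before, $d_{t+1}=\Phi_t(u_t)-\Phi_t(w_t)+\eta f_t$, where now $f_t=g_t-\nabla U_t(w_t)$ and $\|f_t\|\le2G\pi_t$. By (12), $\mathbb E\|d_t\|\le4GS\delta$. Expand the square, use the independence of $\pi_t$ and $d_t$, and note that $\eta\le S$. This yields

$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2-\mathbb E\,\mathcal E_t(u_t,w_t)+\Gamma,\qquad \Gamma=20\eta SG^2\delta^2+\frac{4\eta^2G^2\delta}B .$$

Apply (5) conditionally on the batch, and insert $\nabla F_i(u_t)$ into $Y_t$:

$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\Big(1-\frac{2\theta}b\Big)\mathbb E\,\mathcal E_t(v_t,u_t)+\frac{2\theta}b\,\mathbb E\,\mathcal E_t(u_t,w_t).$$

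Let $W_t=\mathbb E\|e_t\|^2+(4\theta/b)\,\mathbb E\|d_t\|^2$. Since $b\ge4\theta$, the last two inequalities and (12) give

$$W_{t+1}\le(1-\eta\mu/4)W_t+4\theta\Gamma/b .$$

As $W_0=0$, we conclude that

$$\mathbb E\|e_t\|^2\le\frac{16\,\theta S\,\Gamma}{\eta b}\le\frac{320\,\theta G^2S^2}b\Big(\delta^2+\frac{\eta\delta}{SB}\Big).$$

Taking square roots proves the theorem. $\square$
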